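\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\IPL}{\mathbf{IPL}}
\newcommand{\CPL}{\mathbf{CPL}}
\newcommand{\KC}{\mathbf{KC}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\CC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Direct Proof of the Characterization of\\
Strongly Equivalent Logic Programs by KC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Jongh and Hendriks proved that $\KC$, intuitionistic logic with the axiom
$\neg A\vee\neg\neg A$, is the weakest intermediate logic in which equivalence
of propositional logic programs with nested expressions coincides with strong
equivalence. We give a short proof of this theorem, for finite and infinite
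programs, that uses neither Kripke models nor the characterization of strong
equivalence in the logic of here-and-there. Under suitable negated and doubly
negated atoms, a program is intuitionistically equivalent to its reduct. From
this, one substitution gives one direction of the characterization and one
maximal theory gives the other.
\end{abstract}

\section{Introduction}

A logic program can be read both as a set of formulas and as a specification of
certain preferred models. For Horn rules there is a single preferred model, the
least one. When rules may contain negations and disjunctions, its place is taken
by the \emph{answer sets} of Gelfond and Lifschitz~\cite{gl}. A set of atoms $X$
is an answer set of $\Pi$ if it is a minimal model of the \emph{reduct} $\Pi^X$,
in which the negated formulas have been replaced by their truth values in $X$.
Our programs will be arbitrary sets of propositional rules $A\to B$, with
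conjunction, disjunction and negation freely nested in $A$ and $B$, as
in~\cite{ltt}.

Classical logic does not respect answer sets. The rules $\neg p\to q$ and
$\neg q\to p$ are classically equivalent, but $\{q\}$ is an answer set of the
first only. Lifschitz, Pearce and Valverde~\cite{lpv} called two programs
\emph{strongly equivalent} if they have the same answer sets no matter which
rules are added to both. Building on work of Pearce~\cite{pearce97}, they showed
that this is the same as equivalence in the logic of here-and-there,
$\mathbf{G3}$. Turner~\cite{turner} gave a simpler version of their argument in
terms of pairs of classical models, his SE-models.

De Jongh and Hendriks~\cite{djh} then showed that the logic $\KC$ of weak
excluded middle already characterizes strong equivalence, and that every
intermediate logic which does so contains $\KC$. The shortest proof we know of
in the literature is theirs, combined with Turner's. It has four stages:
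\begin{enumerate}
\item Strongly equivalent programs are those with the same SE-models.
\item The SE-models of a program are its here-and-there models.
\item $\KC$ is complete for Kripke models with a greatest node~\cite{jankov,cz}.
\item If such a model satisfies a program and refutes a rule, it can be
collapsed to a here-and-there model that does the same.
\end{enumerate}

In this paper we prove the theorem without stages 2--4. From stage 1 we keep
only the programs that separate two given programs, and we verify them in
full. The rest comes from one observation. The hypotheses
\[
D_X=\{\neg\neg p\mid p\in X\}\cup\{\neg p\mid p\notin X\}
\]
make every program intuitionistically equivalent to its reduct by $X$, and weak
excluded middle says that every prime theory contains some $D_X$. So negation
can be removed at the outset, and the only inductions left concern $\wedge$ and
$\vee$. Apart from the basic rules of propositional logic and Zorn's lemma, the
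only result we quote is Glivenko's theorem.

The argument shows that an intermediate logic characterizes strong equivalence
exactly when it contains $\KC$ and is not classical. Pearce, Tompits and
Woltran~\cite{ptw} noted this form of the result as a consequence of~\cite{djh}
and the maximality of $\mathbf{G3}$; here it needs no extra step. The versions
in~\cite{djh} for smaller languages with negation, including normal programs,
are derived at the end of the paper.

\section*{Acknowledgements}

What is offered here is a proof of a known theorem, and several of its
ingredients are borrowed. Lemma~\ref{lind} is the usual Lindenbaum argument,
with which Kripke completeness proofs also begin. The programs in
Lemma~\ref{test} are those of~\cite{lpv}, in the form given in~\cite{turner}.
The hypotheses $D_X$ were used by Osorio, Navarro and Arrazola~\cite{ona04},
following Pearce~\cite{pearce99}, to describe answer sets by intuitionistic
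provability. In~\cite{ona05} they showed that any nonclassical intermediate
logic can be used in that description, which for finite programs implies
Theorem~\ref{sound}. Lemma~\ref{reduct} is a syntactic counterpart of the lemma
in~\cite{djh} that $A$ and $A^X$ agree in here-and-there models with top $X$,
and the substitution in Theorem~\ref{sound} is a syntactic counterpart of a
three-valued valuation. The examples showing that $\KC$ is necessary are taken
from~\cite{djh}.

\section{Preliminaries}

Formulas are built from an infinite set of atoms and the constants $\top,\bot$
by means of $\wedge,\vee,\to,\neg$. As in~\cite{djh}, a list of connectives and
constants in square brackets denotes the fragment generated by them. The
formulas in $[\wedge,\vee,\top,\bot]$ are called \emph{positive}. We identify a
set of atoms $X$ with the classical valuation that makes just these atoms true,
and write $X\models A$ for classical truth.

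An \emph{intermediate logic} is a set of formulas $\LL$ that lies between
intuitionistic logic $\IPL$ and classical logic $\CPL$ and is closed under modus
ponens and substitution. We write $\Sigma\vdash_\LL A$ if $A$ follows from
$\Sigma\cup\LL$ by modus ponens, and $\Sigma\equiv_\LL\Sigma'$ if each of the two
sets derives all members of the other. The relation $\vdash_\LL$ obeys the
intuitionistic rules, in particular the deduction theorem, proof by cases and
replacement of equivalents. It is preserved when a substitution is applied to
premises and conclusion together. If $\neg\neg r\vdash_\LL r$ for an atom $r$,
then $\LL=\CPL$.

$\KC$ is the least intermediate logic containing $\neg p\vee\neg\neg p$. It is
not classical: the three-element Heyting algebra validates this axiom and
refutes $\neg\neg r\to r$.

\begin{fact}[Glivenko~\cite{glivenko}; see also~\cite{cz}]\label{gliv}
If $\Sigma\vdash_\CPL\neg A$, then $\Sigma\vdash_\IPL\neg A$.
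\end{fact}

\begin{lemma}\label{lind}
If $\Sigma\nvdash_\LL B$, there is a set $\Gamma\supseteq\Sigma$, closed under
$\vdash_\LL$, with $B\notin\Gamma$, that contains $C$ or $C'$ whenever it
contains $C\vee C'$. If $Y$ is the set of atoms belonging to $\Gamma$, then for
positive $C$ we have $C\in\Gamma$ iff $Y\models C$.
\end{lemma}

\begin{proof}
Derivations are finite, so by Zorn's lemma there is a maximal
$\Gamma\supseteq\Sigma$ with $\Gamma\nvdash_\LL B$. For every $C\notin\Gamma$ we
then have $\Gamma,C\vdash_\LL B$. Hence $\Gamma$ derives no formula outside
$\Gamma$ and, by proof by cases, no disjunction of two such formulas. In
particular $\top\in\Gamma$, $\bot\notin\Gamma$, and membership in $\Gamma$ follows
the truth tables of $\wedge$ and $\vee$. This gives the last claim by induction
on $C$.
\end{proof}

\section{Answer sets and reducts}

A \emph{rule} is a formula $A\to B$ whose \emph{body} $A$ and \emph{head} $B$ are
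in $[\wedge,\vee,\neg,\top,\bot]$. A \emph{program} is any set of rules. The rule
$\top\to B$ is written $B$, and is called a \emph{fact} if $B$ is an atom. Thus a
set of atoms is also a program.

\begin{definition}
Let $X$ be a set of atoms. The \emph{reduct} $A^X$ is obtained from $A$ by
replacing each outermost subformula of the form $\neg C$ by $\bot$ if
$X\models C$, and by $\top$ otherwise. Put $\Pi^X=\{R^X\mid R\in\Pi\}$. We call
$X$ an \emph{answer set} of $\Pi$ if $X$ satisfies $\Pi^X$ and no proper subset
of $X$ does.
\end{definition}

The rules of $\Pi^X$ have positive bodies and heads, and $X\models\Pi^X$ iff
$X\models\Pi$.

\begin{definition}
Let $\CC$ be a class of programs. Two programs $\Pi_1,\Pi_2\in\CC$ are
\emph{strongly equivalent in $\CC$} if the answer sets of $\Pi_1\cup\Pi$ and
$\Pi_2\cup\Pi$ coincide for each $\Pi\in\CC$. A logic $\LL$ \emph{characterizes
strong equivalence in $\CC$} if, for all $\Pi_1,\Pi_2\in\CC$, this holds exactly
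when $\Pi_1\equiv_\LL\Pi_2$. We omit $\CC$ when it is the class of all programs.
\end{definition}

The next lemma is the only link between reducts and derivations that we need.
Recall that $D_X$ consists of $\neg\neg p$ for $p\in X$ and $\neg p$ for
$p\notin X$.

\begin{lemma}\label{reduct}
For every formula $A$ and every set of atoms $X$:
\begin{enumerate}
\item[(a)] if $X\not\models A$, then $D_X\vdash_\IPL\neg A$;
\item[(b)] $D_X\vdash_\IPL A\leftrightarrow A^X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The only classical model of $D_X$ is $X$, so (a) follows from Fact~\ref{gliv}.
By (a), $D_X$ derives $\neg C$ if $X\not\models C$, and $\neg\neg C$ if
$X\models C$. In either case it derives $\neg C\leftrightarrow(\neg C)^X$, and (b)
follows by replacement of equivalents.
\end{proof}

To tell two programs apart we use the following construction
from~\cite{lpv,turner}.

\begin{lemma}\label{test}
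Suppose that $Y\subseteq X$ and
\[
X\models\Pi_1,\qquad Y\models\Pi_1^X,\qquad Y\not\models\Pi_2^X .
\]
Then $\Pi_1\cup\Pi$ and $\Pi_2\cup\Pi$ have different answer sets for some $\Pi$
consisting of facts and rules $p\to q$ with $p,q$ atoms. If $\Pi_1$ and $\Pi_2$
are finite, $\Pi$ can be taken finite.
\end{lemma}

\begin{proof}
Deleting from $X$ and $Y$ the atoms that occur in neither program does not
affect the hypotheses. So we may take $X$ finite if both programs are finite.

If $X\not\models\Pi_2$, take $\Pi=X$. Then $X$ is an answer set of $\Pi_1\cup\Pi$
and not of $\Pi_2\cup\Pi$.

If $X\models\Pi_2$, then $X\models\Pi_2^X$ and so $Y\neq X$. Take
$\Pi=Y\cup\{p\to q\mid p,q\in X\setminus Y\}$. The subsets of $X$ satisfying
$\Pi^X=\Pi$ are exactly $Y$ and $X$. As $Y$ satisfies $\Pi_1^X$ but not $\Pi_2^X$,
the set $X$ is an answer set of $\Pi_2\cup\Pi$ and not of $\Pi_1\cup\Pi$.
\end{proof}

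\section{Strong equivalence in intermediate logics}

We treat the two directions separately, since they use different properties of
the logic. The first needs only that double negation elimination fails.

\begin{theorem}\label{sound}
Let $\LL\neq\CPL$ be an intermediate logic. If $\Pi_1\equiv_\LL\Pi_2$, then the
programs $\Pi_1$ and $\Pi_2$ are strongly equivalent.
\end{theorem}

\begin{proof}
The hypothesis is symmetric and is preserved when rules are added to both
programs. So it suffices to show that an answer set $X$ of $\Pi_1$ is an answer
set of $\Pi_2$. Since $\LL\subseteq\CPL$, we have $X\models\Pi_2$ and hence
$X\models\Pi_2^X$. Suppose that also $Y\models\Pi_2^X$ for some $Y\subsetneq X$.
By the minimality of $X$, some rule $R\in\Pi_1^X$ is true in $X$ and false in
$Y$. By Lemma~\ref{reduct}(b),
\begin{equation}\label{der}
D_X\cup\Pi_2^X\vdash_\LL R .
\end{equation}

Fix an atom $r$. Let $\sigma$ substitute $\top$ for the atoms in $Y$, $r$ for
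those in $X\setminus Y$, and $\bot$ for all others. Up to $\IPL$-equivalence,
$\wedge$ and $\vee$ act as minimum and maximum on the chain $\bot,r,\top$. So by
induction a positive formula $C$ falls under one of three cases:
\[
\sigma C\ \equiv_\IPL\
\begin{cases}
\top & \text{if $X\models C$ and $Y\models C$,}\\
r    & \text{if $X\models C$ and $Y\not\models C$,}\\
\bot & \text{if $X\not\models C$ and $Y\not\models C$.}
\end{cases}
\]
Each rule of $\Pi_2^X$ is true in both $X$ and $Y$. Its head is therefore at
least as high in the chain as its body, and $\sigma$ turns it into a theorem of
$\IPL$. The rule $R$ is turned into an equivalent of $\top\to r$. Finally,
$\sigma D_X\subseteq\{\neg\neg\top,\neg\neg r,\neg\bot\}$. Applying $\sigma$
to~(\ref{der}) thus gives $\neg\neg r\vdash_\LL r$, contrary to $\LL\neq\CPL$.
\end{proof}

The other direction needs only weak excluded middle.

\begin{theorem}\label{compl}
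Let $\LL\supseteq\KC$ be an intermediate logic. If $\Pi_1\not\equiv_\LL\Pi_2$, then
the programs $\Pi_1$ and $\Pi_2$ are not strongly equivalent, and they are
separated by a program $\Pi$ as in Lemma~\ref{test}.
\end{theorem}

\begin{proof}
By symmetry we may assume that $\Pi_1\cup\{A\}\nvdash_\LL B$ for some rule
$A\to B$ of $\Pi_2$. Take $\Gamma\supseteq\Pi_1\cup\{A\}$ and $Y$ from
Lemma~\ref{lind}, and put
\[
X=\{p\mid\neg p\notin\Gamma\}.
\]
As $\Gamma$ is consistent, $Y\subseteq X$. As $\Gamma$ contains
$\neg p\vee\neg\neg p$, it contains $\neg\neg p$ for each $p\in X$, and so
$D_X\subseteq\Gamma$. By Lemma~\ref{reduct}(b) and Lemma~\ref{lind}, every body or
head $C$ now satisfies
\[
C\in\Gamma\iff C^X\in\Gamma\iff Y\models C^X .
\]
Since $\Gamma$ includes $\Pi_1$ and is closed under modus ponens, this gives
$Y\models\Pi_1^X$. Since $A\in\Gamma$ and $B\notin\Gamma$, it gives
$Y\not\models\Pi_2^X$. Lastly $X\models\Pi_1$, for by Lemma~\ref{reduct}(a) the
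negation of any rule false in $X$ belongs to $\Gamma$. So Lemma~\ref{test}
applies.
\end{proof}

The main theorem of~\cite{djh} follows.

\begin{coroll}\label{main}
An intermediate logic $\LL$ characterizes strong equivalence iff
$\KC\subseteq\LL\neq\CPL$. In particular, two programs are strongly equivalent iff
they are equivalent in $\KC$, and $\KC$ is the weakest intermediate logic with
this property.
\end{coroll}

\begin{proof}
The condition is sufficient by Theorems~\ref{sound} and~\ref{compl}, and $\KC$
satisfies it. Conversely, let $\LL$ characterize strong equivalence. The programs
$\emptyset$ and $\{\neg p\vee\neg\neg p\}$ are $\KC$-equivalent, hence strongly
equivalent, hence $\LL$-equivalent. So $\KC\subseteq\LL$. Also $\LL\neq\CPL$,
because $\{q\}$ is an answer set of $\{\neg p\to q\}$ and not of the classically
equivalent $\{\neg q\to p\}$.
\end{proof}

The result does not depend on the presence of the constants, or of $\wedge$ and
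$\vee$. It also holds for \emph{normal} programs, the finite sets of rules
$l_1\wedge\dots\wedge l_n\to p$ in which $n\geq0$, $p$ is an atom, and each $l_i$
is an atom or a negated atom.

\begin{coroll}\label{frag}
Let $\CC$ be either
\begin{enumerate}
\item[(a)] the class of all programs with bodies and heads in a fragment $F$,
where $[\neg]\subseteq F\subseteq[\wedge,\vee,\neg,\top,\bot]$, with or without
facts admitted in addition; or
\item[(b)] the class of normal programs.
\end{enumerate}
Then an intermediate logic $\LL$ characterizes strong equivalence in $\CC$ iff
$\KC\subseteq\LL\neq\CPL$.
\end{coroll}

\begin{proof}
If $\CC$ lacks facts, read each fact $q$, here and in Lemma~\ref{test}, as the
pair of rules $\neg q\to q$, $\neg\neg q\to q$. This pair is $\IPL$-equivalent to
$q$, so by Theorem~\ref{sound} no answer sets change.

The separating programs of Lemma~\ref{test} then belong to $\CC$, so the
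condition is sufficient by Theorems~\ref{sound} and~\ref{compl}. Conversely, let
$\LL$ characterize strong equivalence in $\CC$. The programs $\{\neg p\to q\}$ and
$\{\neg q\to p\}$ again show that $\LL\neq\CPL$. For $\KC\subseteq\LL$ take,
according to the case,
\[
\begin{array}{lll}
\text{(a)} & \Pi=\{\neg p\to q,\ \neg\neg p\to q\}, & R=q;\\[2pt]
\text{(b)} & \Pi=\{p\wedge r\to s,\ \neg p\to q,\ \neg r\to q\}, & R=\neg s\to q.
\end{array}
\]
Then $\Pi\vdash_\KC R$ by cases on $\neg p\vee\neg\neg p$; in (b), note that
$p\wedge r\to s$, $\neg s$ and $\neg\neg p$ yield $\neg r$. By
Theorem~\ref{sound}, $\Pi$ and $\Pi\cup\{R\}$ are strongly equivalent, and so
$\Pi\vdash_\LL R$. Now substitute $\neg p\vee\neg\neg p$ for $q$, $\neg p$ for $r$,
and $\bot$ for $s$. The rules of $\Pi$ become theorems of $\IPL$, and $R$ becomes
equivalent to $\neg p\vee\neg\neg p$.
\end{proof}

In Theorem~\ref{compl} weak excluded middle was used just once, to place $D_X$
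inside $\Gamma$. For programs without negation that step can be skipped:
Lemma~\ref{lind} already gives $Y\models\Pi_1$ and $Y\not\models\Pi_2$, and
Lemma~\ref{test} applies with $X=Y$. Together with Theorem~\ref{sound}, this
recovers the further result of~\cite{djh} that $\IPL$ itself characterizes strong
equivalence of negation-free programs.

\end{document}
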